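# Learning Channel Allocation under Hidden User Mobility from Quasi-Polynomially Many Sessions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile user follows one of $C$ hidden routes, and the distribution of each of $N$ channels changes along the route. The base station observes one channel per slot in a session of $H$ slots, so it cannot repeat a measurement on the same user. This is a reward-mixing Markov decision process (MDP), for which the best known sample complexity is exponential in $\min\{C,H\}$. We show that this exponential cost is unnecessary. Let $Z$ be the product of the problem sizes and the inverse accuracy. If allocations do not affect the quality of experience (QoE) context, then $\exp((\log Z)^{O(1)})$ sessions suffice to learn the outcome distribution of every adaptive allocation policy. No separation, rank or identifiability condition is needed. At least $N^{\Omega(\log C)}$ sessions are necessary, so the sample complexity is quasi-polynomial. For general reward-mixing MDPs we prove a bound of $\exp(Z^{o(1)})$. The main tool is a soft grouping of routes that can be measured without identifying the route of any user.**

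***Index Terms*—User mobility, Channel allocation, QoE, Latent bandits, Reward-mixing MDPs, Sample complexity.**

## I. Introduction

Channel quality depends on where a user is, and people tend to move along a limited number of routes. A base station (BS) that knew these routes and their radio maps could infer, from the first channel state information (CSI) of a session, which channels will be good later. In practice the BS must learn the routes and maps from the sessions it serves.

Zhou et al. [1] model this task as a latent contextual bandit, in which locations form unknown clusters with common channel distributions. Their algorithm groups locations by comparing confidence intervals, which requires many visits to each location. Their guarantee also assumes uniform arrivals and clusters of equal size. They close by calling for methods that learn trajectories and radio maps, and they name the curse of dimensionality as the obstacle.

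We ask whether that curse is statistically real. Suppose each user is seen for a single session and keeps moving, so that the channel distributions may differ in every slot. There are $N^H$ allocation sequences, and each reveals a different joint distribution. The best known bound, due to Kwon et al. [3], is exponential in $\min\{C,H\}$. They also prove a lower bound exponential in $\sqrt C$ at very high accuracy, and leave the gap open.

Let $K$ be the number of QoE contexts, $X$ the number of channel states, $\varepsilon$ the accuracy, and $Z=CNKXH/\varepsilon$. We obtain three results.

1) If allocations do not affect the context, as in [1], then $\exp((\log Z)^{O(1)})$ sessions suffice to learn the distribution of a session under all adaptive policies (Theorem 1). This yields an $\varepsilon$-optimal policy for every QoE metric. It also covers arbitrary mobility among clusters with polylogarithmically many hidden handovers per session (Corollary 1).
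2) If allocations do affect the context, the model is the general reward-mixing MDP. For every integer $D\ge1$, $\exp(H^{1/D}(\log Z)^{O(D)})$ sessions suffice (Theorem 2). When all other sizes and $1/\varepsilon$ are polynomial in $C$, this lowers the worst-case bound from $\exp(\tilde O(C))$ to $\exp(C^{o(1)})$.
3) Even with one context and constant accuracy, $N^{\Omega(\log C)}$ sessions are necessary (Theorem 3). Hence the first result cannot be made polynomial.

These bounds count sessions. We make no claim of computational efficiency.

Section II reviews earlier work and Section III defines the model. Section IV treats an ideal case in which suitable probing sequences are given, and Section V learns them. Section VI covers controlled contexts and multiple users. Section VII proves the lower bound, and Section VIII concludes.

## II. Related Works

Latent bandits were introduced by Maillard and Mannor [2] and applied to channel allocation in [1]. Minimax regret for this model is studied in [4], [5]. These works rely on an observed identity, such as a location, that returns many times. Kwon et al. [6] treat anonymous sessions with stationary reward distributions. Their bound is exponential in $\min\{C,H\}$, and their model is the case of ours in which users do not move.

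Reward-mixing MDPs were solved for two equally likely components in [7]. For general $C$, the algorithm of [3] uses
$$\tilde O\big(\varepsilon^{-2}(KN)^d\,\mathrm{poly}(H,X)^d\big),\qquad d=\min\{2C-1,H\},$$
sessions. That bound remains better than ours for constant $C$. The lower bound $(KN)^{\Omega(\sqrt C)}/\varepsilon^2$ of [3] rests on a moment-matching construction of Chen and Moitra [8], whose signal is exponentially small in $\sqrt C$. Our results show that no such lower bound holds at polynomial accuracy and polynomial problem sizes.

When the hidden component also changes the transitions, exponential dependence on $C$ is necessary [9]. Upper bounds for that case are given in [10], and under separation conditions in [11].

Several of our tools have earlier sources. Undoing erasures by complex analysis comes from population recovery [12], [13]. Isolating a mixture component by signed combinations of short tests is in the spirit of Wigderson and Yehudayoff [14]. Lemma 2 combines the random isolation used in probabilistic polynomials [15] with ball growing [16]. Our outer loop explores where plausible models disagree, as in [10]. The new steps are the soft grouping of Lemma 3 and its use in Propositions 1 and 2.

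## III. System Model

At the start of a session, a hidden route $c\in\{1,\dots,C\}$ is drawn with probability $\alpha_c$, and a context $y_1$ is drawn from $T_0$. In slot $h\le H$ the BS sees $y_h$, allocates a channel $i_h$, and observes
$$x_h\sim p_c(\cdot\mid h,y_h,i_h),\qquad y_{h+1}\sim T_h(\cdot\mid y_h,i_h).$$
All draws use fresh randomness. The observation $x_h$ may contain the CSI, the realized QoE and a noisy position fix. The contexts are *uncontrolled* if $T_h$ does not depend on $i_h$.

We call $P=(\alpha_c,p_c)_c$ a *model*. Both $P$ and $T$ are unknown and arbitrary, and the route is never revealed.

A *policy* is any randomized, history-dependent allocation rule. A *blind policy* is deterministic and depends only on the contexts seen so far. We can draw the route, the policy's coins and one outcome for every triple $(h,y,i)$ in advance. Hence every policy acts on the contexts as a mixture of blind policies, and the mixing distribution does not depend on $T$.

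**Definition 1.** Let $\varepsilon\le1/2$. An algorithm *$\varepsilon$-learns* the system if, with probability at least $1-\varepsilon$, it returns a pair $(\hat P,\hat T)$ with the following property. For every policy, the distributions of a session under $(P,T)$ and $(\hat P,\hat T)$ are within $\varepsilon$ in $\ell_1$.

For any $[0,1]$-valued QoE function of the session, an optimal policy for such a pair is $\varepsilon$-optimal for the true system.

Put $\lambda=\max\{\lambda_0,\lceil\log_2Z\rceil\}$, where $\lambda_0$ is a sufficiently large absolute integer. Then $2C$, $H+1$ and $X$ are at most $2^\lambda$. We use $\lambda\ge\lambda_0$ to absorb constants without further comment.

TABLE I: Main Notations

| Notation | Definition |
|---|---|
| $\Theta,\ \nu_\theta$ | routes of two models and their signed weights |
| $a,\ \mathcal A$ | target path and set of probes |
| $\Delta(a)$ | $\ell_1$ distance between the two models on path $a$ |
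| $R_a,\ R_*$ | squared distance between routes on $a$, and its maximum over probes |
| $\Lambda,\ \zeta$ | accuracy parameter and $e^{-3\lambda^2\Lambda}$ |
| $A,\ L$ | slots reserved for the target, and number of colors |

## IV. The Problem with Known Probes

Consider two models $P$ and $Q$. Let $\Theta$ be the disjoint union of their routes. Let $\nu_\theta$ be the weight of route $\theta$, with a plus sign for $P$ and a minus sign for $Q$. Lemmas 1–4 use only $|\Theta|\le2^\lambda$, $|\nu_\theta|\le1$ and $\sum_\theta|\nu_\theta|\le2$.

An *experiment* $e$ assigns to each route a distribution $p_\theta(\cdot|e)$ on a finite alphabet. Usually $e$ is a triple $(h,y,i)$, but in Section VI it is a block of slots. A *path* is a sequence $a=(a_1,\dots,a_H)$ of experiments. Define
$$\Delta(a)=\Delta_{P,Q}(a)=\sum_x\Big|\sum_\theta\nu_\theta\prod_hp_\theta(x_h|a_h)\Big|,$$
$$d_e(\theta,\theta')=\tfrac12\sum_x\Big(\sqrt{p_\theta(x|e)}-\sqrt{p_{\theta'}(x|e)}\Big)^2\in[0,1],\qquad R_a=\sum_hd_{a_h}.$$
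Write $R_{a|A}$ for the sum restricted to $h\in A$. For a nonempty set $\mathcal A$ of paths, called *probes*, put $R_*=\max_{s\in\mathcal A}R_s$. Both $\sqrt{R_a}$ and $\sqrt{R_*}$ satisfy the triangle inequality.

We treat two cases together.

- *Fixed case.* The path $a$ and the set $\mathcal A$ are fixed, and $|\mathcal A|\le4^\lambda$. The alphabets are arbitrary.
- *Adaptive case.* The path $a$ is generated by a policy, and $\mathcal A=\{a\}$. The alphabet has size $X$.

In both cases a trajectory $\tau=(a,x)$ has probability $P_\theta(\tau)=\pi(\tau)\prod_hp_\theta(x_h|a_h)$, where $\pi(\tau)$ does not depend on $\theta$. Put $\nu(\tau)=\sum_\theta\nu_\theta P_\theta(\tau)$. Summing backward in time gives
$$\sum_\tau\pi(\tau)\prod_hf_h(a_h,x_h)\le1\quad\text{if }f_h\ge0\text{ and }\sum_xf_h(e,x)\le1\text{ for all }h,e.\tag{1}$$
We omit the arguments $(x_h|a_h)$ inside products.

### A. Reduction to a Small Fraction of the Slots

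For $o\in\Theta$ and $z\in\mathbb C$, define
$$\Phi^o_\tau(z)=\pi(\tau)\sum_\theta\nu_\theta\prod_h\big((1-z)p_o+zp_\theta\big).$$
For $z\in[0,1]$, each slot shows the true route with probability $z$ and the reference route $o$ otherwise. Note that $\Phi_\tau^o(1)=\nu(\tau)$.

**Lemma 1.** There is an absolute constant $\beta\ge1$ with the following property. Let $\mathcal G$ be a set of trajectories, $0<\rho\le1/2$ and $u\ge0$. If $\sum_{\tau\in\mathcal G}|\Phi^o_\tau(z)|\le e^{-u}$ for all $o\in\Theta$ and $z\in[0,\rho]$, then
$$\sum_{\tau\in\mathcal G}|\nu(\tau)|\le|\Theta|^2\exp(-\rho^\beta u).$$

*Proof:* Let $\Omega=\{z:0<\operatorname{Re}z<1.1,\ |\operatorname{Im}z|<(\operatorname{Re}z)/7\}$. For $z\in\Omega$ and real $r\ge-1$, put $v=r\operatorname{Re}z\ge-1.1$. Then
$$(1+v/2)^4-(1+v)^2=v^2(8+8v+v^2)/16\ge v^2/49,$$
so $|1+zr|^{1/2}\le1+v/2$. For distributions $p,q$, take $r=q(x)/p(x)-1$ on the support of $p$. This gives $\sum_xp^{1/2}|p+z(q-p)|^{1/2}\le1$.

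By (1) and subadditivity of the square root,
$$J_o(z):=\sum_{\tau\in\mathcal G}P_o(\tau)^{1/2}|\Phi^o_\tau(z)|^{1/2}\le|\Theta|\qquad(z\in\Omega).$$
Sums of log-subharmonic functions are log-subharmonic. So $f=\ln(J_o/|\Theta|)$ is subharmonic, or identically $-\infty$, and $f\le0$ on $\Omega$. By Cauchy–Schwarz, $f\le-u/2$ on $[0,\rho]$.

We use the two-constants theorem [18]: if a nonpositive subharmonic function on a bounded domain is at most $-b$ on a boundary set, then it is at most $-b$ times the harmonic measure of that set.

In $\Omega\setminus[0,1/2]$, the harmonic measure of the slit is positive and continuous on $(1/2,1]$, and it tends to 1 at $1/2$. It is therefore at least an absolute constant $\kappa_0\in(0,1)$ there. Since $s\Omega\subseteq\Omega$ for $0<s\le1$, scaling gives
$$\sup_{[0,s]}f\le\kappa_0\sup_{[0,s/2]}f.$$
Iterating $\lceil\log_2(1/\rho)\rceil$ times gives $f(1)\le-\rho^\beta u$, with $\beta=1+2\log_2(1/\kappa_0)$.

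Finally, $|\nu(\tau)|^{1/2}\le\sum_oP_o(\tau)^{1/2}$, so $\sum_{\mathcal G}|\nu(\tau)|\le\sum_oJ_o(1)$. ■

Fix $\gamma=\lceil20\beta\rceil+5$. In the rest of this section, $\Lambda\ge\lambda^\gamma$ is an integer and
$$L=2\lambda^8,\qquad w^2=16L\lambda^2\Lambda,\qquad\zeta=e^{-3\lambda^2\Lambda}.$$

### B. Soft Grouping of Routes

Lemma 1 frees most slots, and we use them to group the routes. A *coloring of rate* $z\le1/2$ puts each slot in a set $A$ with probability $z$ and gives it a uniform color $\kappa_h\in\{1,\dots,L\}$, all independently. *Class $\ell$* is $\{h\notin A:\kappa_h=\ell\}$.

Suppose slots are selected independently. For a pair of routes, let $R'$ be the part of a distance $R_s$ that lies on the selected slots. Then
$$\begin{aligned}\Pr(R_s\ge r,\ R'<pr/2)&\le e^{-pr/8}&&\text{if the selection probability is at least }p,\\ \Pr(R_s\le r,\ R'>3pr)&\le e^{-pr}&&\text{if it is at most }p.\end{aligned}\tag{2}$$
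Indeed, since $d_e\in[0,1]$, the running values of $\exp(0.63pR_s-R')$ and $\exp(R'-2pR_s)$ are supermartingales in the respective cases. This also covers the adaptive case, provided slot $h$ is selected after $a_h$ is chosen. The outcome $x_h$ may depend on the selection.

Call a coloring *good* if, for every probe $s$ and every pair with $R_s\ge w^2$, each class carries at least $4\lambda^2\Lambda$ of that distance. By (2) and a union bound, a coloring is good with probability at least $1-e^{-\Lambda}$.

Given a coloring, a *simple function* has the form $g(\theta)=\prod_{\ell\le L}\mathbb E_\theta f_\ell$. Here $f_\ell\in[0,1]$ is a function of the outcomes of a single probe on class $\ell$. A *combination* is a linear combination of simple functions, and its *weight* is the sum of the absolute coefficients. A product of combinations on disjoint sets of colors is a combination, whose weight is at most the product of their weights.

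**Lemma 2.** Let $|I|\le4^\lambda$. For each of at most $2^\lambda$ indices $\theta$, let $\emptyset\ne I_0(\theta)\subseteq\dots\subseteq I_{2\lambda}(\theta)\subseteq I$. There are at most $\lambda^4$ pairs $(S_\ell,r_\ell)$, with $S_\ell\subseteq I$ and $0\le r_\ell<2\lambda$, such that every $\theta$ has an $\ell$ with
$$|S_\ell\cap I_{r_\ell}(\theta)|=|S_\ell\cap I_{r_\ell+1}(\theta)|=1.$$

*Proof:* For each $r<2\lambda$ and each rate $2^{-j}$ with $2\le j\le2\lambda+2$, draw $16\lambda$ independent random subsets of $I$.

Fix $\theta$. Some $r$ has $|I_{r+1}(\theta)|\le2|I_r(\theta)|$, and some rate lies between $1/(8|I_r(\theta)|)$ and $1/(4|I_r(\theta)|)$. Each corresponding subset succeeds with probability at least $1/16$. All of them fail with probability at most $e^{-\lambda}$, and a union bound completes the proof. ■

**Lemma 3.** For a good coloring, there are combinations $\Pi_c$ and $\Psi_c$ for $c\in\Theta$, each of weight at most $e^{\lambda^{11}}$, such that for all $\theta\in\Theta$:

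a) $\Pi_c(\theta)\ge0$ and $\Pi_c(c)\ge1/2$;

b) $|1-\sum_c\Psi_c(\theta)|\le\zeta$;

c) $\Pi_c(\theta)\le\zeta$ and $|\Psi_c(\theta)|\le\zeta$ whenever $R_*(\theta,c)\ge\lambda^{15}\Lambda$.

*Proof:* *Step 1: tests.* Suppose two sets of routes are at $\sqrt{R_s}$-distance at least $w$. On any class, two routes from different sets have Hellinger affinity $\prod_h(1-d_{s_h})\le e^{-4\lambda^2\Lambda}$. Maximum likelihood on that class therefore decides between the sets with error at most $\eta=2^\lambda e^{-4\lambda^2\Lambda}$ under each of their routes. Note that $\eta e^{\lambda^{11}}\le\zeta$.

*Step 2: one ball.* Fix $c$ and $r\ge0$, and put $W=(2\lambda+1)w$. Define
$$I_j(\theta)=\{s\in\mathcal A:\sqrt{R_s(\theta,c)}\ge r+W-jw\}.$$
Apply Lemma 2 to the routes with $\sqrt{R_*(\theta,c)}\ge r+W$.

For each $\ell$ and $s\in S_\ell$, Step 1 gives a test that fires if $s\in I_{r_\ell}(\theta)$ and stays silent if $s\notin I_{r_\ell+1}(\theta)$, up to error $\eta$. Reserve two colors for each $\ell$. Let $\chi_s(\theta)$ and $\chi'_s(\theta)$ be the firing probabilities of these tests on the two classes. Put
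$$F_\ell=\Big(1-\sum_{s\in S_\ell}\chi_s\Big)\Big(1-\sum_{s\in S_\ell}\chi'_s\Big)+|\mathcal A|\sum_{s\in S_\ell}(\chi_s+\chi'_s-2\chi_s\chi'_s),\qquad\Pi_{c,r}=\prod_\ell F_\ell .$$

The polynomial $F_\ell$ is multilinear. At a Boolean point with $\chi=\chi'$ it is a square. At any other Boolean point, its first term is at least $1-|\mathcal A|$ and its second is at least $|\mathcal A|$. Thus $F_\ell\ge0$ on the whole cube, and $\Pi_{c,r}\ge0$.

Each $F_\ell$ has weight at most $8|\mathcal A|^2\le e^{4\lambda}$. So $\Pi_{c,r}$ has weight at most $e^{4\lambda^5}$ and uses at most $2\lambda^4$ colors.

If $\sqrt{R_*(\theta,c)}\le r$, all tests are within $\eta$ of 0, and at that point every factor equals 1. If $\sqrt{R_*(\theta,c)}\ge r+W$, the tests of the factor supplied by Lemma 2 are within $\eta$ of a Boolean point at which that factor vanishes. Hence $\Pi_{c,r}(\theta)$ is within $\eta e^{\lambda^6}$ of 1 in the first case and of 0 in the second. Set $\Pi_c=\Pi_{c,0}$.

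*Step 3: all balls.* Apply Lemma 2 again, now with $I=\Theta$ and $I_j(\theta)=\{c:\sqrt{R_*(\theta,c)}\le jW\}$. Give each new index $\ell$ its own $2\lambda^4$ colors, and build $\Pi^\ell_c=\Pi_{c,r_\ell W}$ on them. Define
$$G_\ell=1-\sum_{c\in S_\ell}\Pi^\ell_c,\qquad\Psi_c=\sum_{\ell:\,c\in S_\ell}\Pi^\ell_c\prod_{j<\ell}G_j .$$
Telescoping gives $\sum_c\Psi_c=1-\prod_\ell G_\ell$. Each $G_\ell$ has weight at most $e^{\lambda^6}$, which gives the weight bound.

For each $\theta$, Lemma 2 supplies an $\ell$ with $|G_\ell(\theta)|\le2^\lambda\eta e^{\lambda^6}$. This proves b). If $\sqrt{R_*(\theta,c)}\ge2\lambda W$, then every $\Pi_c^\ell(\theta)$ is at most $\eta e^{\lambda^6}$. Since $(2\lambda W)^2\le\lambda^{15}\Lambda$, this proves c). ■

### C. From the Probes to the Target

Choose probes $s^1,\dots,s^L\in\mathcal A$ and a set $S$ of at most $2\Lambda$ slots. The corresponding *test path* uses $a_h$ for $h\in S$ and $s_h^{\kappa_h}$ elsewhere. For given colors, let $\xi$ be the largest value of $\Delta$ on a test path. In the adaptive case, $\xi=\Delta(a)$.

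The classes are disjoint from $A$. So every combination $g$ from Lemma 3 and every $S\subseteq A$ with $|S|\le2\Lambda$ satisfy
$$\sum_{x_S}\Big|\sum_\theta\nu_\theta g(\theta)\prod_{h\in S}p_\theta\Big|\le e^{\lambda^{11}}\xi.\tag{3}$$

**Lemma 4.** In the fixed case, let $\mathcal G$ contain all trajectories. Assume that $\mathbb E\xi\le e^{-\Lambda/2}$ and that, for all $\theta,\theta'\in\Theta$,
$$R_*(\theta,\theta')<\lambda^{15}\Lambda\ \Longrightarrow\ R_a(\theta,\theta')\le\lambda^{18}\Lambda.\tag{4}$$
In the adaptive case, where (4) is automatic, let $\mathcal G=\{\tau:\Delta(a)\le e^{-\Lambda/2}\}$. In both cases,
$$\sum_{\tau\in\mathcal G}|\nu(\tau)|\le\tfrac12\exp(-\Lambda/\lambda^\gamma).$$

*Proof:* Put $\rho=\lambda^{-20}$ and $k=\lfloor\Lambda/(10\lambda)\rfloor$. Fix $o\in\Theta$ and $z\in[0,\rho]$, and draw a coloring of rate $z$. Then
$$\Phi^o_\tau(z)=\mathbb E\sum_\theta\nu_\theta P^A_\theta(\tau),\qquad P^A_\theta(\tau)=\pi(\tau)\prod_{h\notin A}p_o\prod_{h\in A}p_\theta .$$

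Discard those pairs of a coloring and a trajectory for which the coloring is not good, or for which two routes have $R_a\le\lambda^{18}\Lambda$ but $R_{a|A}>3\Lambda/\lambda^2$. Apply (2) under the joint law of the coloring and $P_\theta^A$. The discarded pairs contribute at most $2(e^{-\Lambda}+4^\lambda e^{-\Lambda/\lambda^2})$ to $\sum_{\mathcal G}|\Phi_\tau^o(z)|$.

For the remaining pairs Lemma 3 applies. In the adaptive case its functions depend on $\tau$ through $a$. Expand $P_\theta^A$ around a route $c$ to degree $k$:
$$U_{c,\theta}(\tau)=\pi(\tau)\prod_{h\notin A}p_o\sum_{S\subseteq A,\,|S|\le k}\ \prod_{h\in S}(p_\theta-p_c)\prod_{h\in A\setminus S}p_c .$$
Then
$$\sum_\theta\nu_\theta P_\theta^A=\sum_\theta\nu_\theta\Big(1-\sum_c\Psi_c(\theta)\Big)P^A_\theta+\sum_{c,\theta}\nu_\theta\Psi_c(\theta)(P^A_\theta-U_{c,\theta})+\sum_{c,\theta}\nu_\theta\Psi_c(\theta)U_{c,\theta}.$$
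We bound the $\ell_1$ norm of each term over the remaining trajectories in $\mathcal G$. The first has norm at most $2\zeta$.

*Second term, distant routes.* If $R_*(\theta,c)\ge\lambda^{15}\Lambda$, then $|\Psi_c(\theta)|\le\zeta$. By (1), $\|U_{c,\theta}\|_1\le(1+2H)^k\le e^{\Lambda/10}$. These cases contribute at most $e^{-\Lambda}$ in total.

*Second term, close routes.* Otherwise (4) gives $R_{a|A}(\theta,c)\le3\Lambda/\lambda^2$. For distributions $p,q$, with $\delta=q-p$ and complex $v$ of modulus 2, we have pointwise
$$|p+v\delta|-\operatorname{Re}(p+v\delta)\le36\,\delta^2/(p+q).$$
Indeed, if $|\delta|\le p/4$, the left side is at most $4\delta^2/p$ and $p+q\le9p/4$. Otherwise it is at most $4|\delta|$ and $p+q\le9|\delta|$. Here and below, $0/0=0$.

Summing over outcomes gives $\|p_c+v(p_\theta-p_c)\|_1\le\exp(144\,d_e(\theta,c))$. Hence, by (1), the polynomial
$$v\mapsto\pi(\tau)\prod_{h\notin A}p_o\prod_{h\in A}\big(p_c+v(p_\theta-p_c)\big)$$
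has $\ell_1$ norm at most $e^{432\Lambda/\lambda^2}$ on these trajectories when $|v|=2$. By Cauchy's estimate, its terms of degree above $k$ have total norm at most $2^{-k}e^{432\Lambda/\lambda^2}$ at $v=1$. Those terms sum to $P_\theta^A-U_{c,\theta}$. The contribution is at most
$$2^{\lambda+1}e^{\lambda^{11}}2^{-k}e^{432\Lambda/\lambda^2}\le e^{-\Lambda/\lambda^2}.$$

*Third term.* Fix $c$ and $S$, and expand $\prod_{h\in S}(p_\theta-p_c)$. In the fixed case, (3) bounds the norm by $2^{|S|}e^{\lambda^{11}}\xi$. In the adaptive case, apply (3) at each $\tau\in\mathcal G$, and then apply (1) with $f_h=1/X$ on $S$. This gives $(2X)^{|S|}e^{\lambda^{11}}e^{-\Lambda/2}$. Summing the factors $2^{|S|}$ or $(2X)^{|S|}$ over $S$ gives at most $e^{2\lambda k}\le e^{\Lambda/5}$. So the third term has expected norm at most $e^{-\Lambda/4}$.

Altogether, $\sum_{\mathcal G}|\Phi_\tau^o(z)|\le e^{-\Lambda/\lambda^3}$. Lemma 1 and the choice of $\gamma$ finish the proof. ■

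Condition (4) concerns the routes of both models. A learner can only expect its probes to separate the routes of the true model. The next lemma closes this gap, using the positivity of $\Pi_c$. It concerns the fixed case, under two conditions.

**(C1)** $R_a(c,c')\le2R_*(c,c')+1$ for all routes $c,c'$ of $P$.

**(C2)** For every choice of $s^1,\dots,s^L$ and $S$, the test path has $\mathbb E\Delta\le\zeta$, where the expectation is over the colors.

There are at most $4^{\lambda L}(H+1)^{2\Lambda}$ such choices. So (C2) implies $\mathbb E\xi\le e^{-2\lambda^2\Lambda}$.

**Lemma 5.** Assume (C1) and (C2). For every route $\theta$ of $Q$ with weight at least $e^{-\Lambda}$, some route $c$ of $P$ has $R_*(\theta,c)<\lambda^{15}\Lambda$ and $R_a(\theta,c)\le\lambda^{17}\Lambda$.

*Proof:* By (2) and Markov's inequality, there is a good coloring of rate $1/2$ with two further properties. First, $\xi\le4e^{-2\lambda^2\Lambda}$. Second, $R_{a|A}\ge\lambda^{17}\Lambda/4$ for every pair with $R_a\ge\lambda^{17}\Lambda$.

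Call a route $c$ of $P$ *near* if $R_*(\theta,c)<\lambda^{15}\Lambda$. If none is near, Lemma 3 gives $\sum_{\theta'}\nu_{\theta'}\Pi_\theta(\theta')\le\zeta-e^{-\Lambda}/2$. This contradicts (3) with $S=\emptyset$.

Fix a near route $c$, and suppose that $R_a(\theta,c)>\lambda^{17}\Lambda$. For $h\in A$, let $\sigma_h=(p_\theta-p_c)/(p_\theta+p_c)\in[-1,1]$, a function of the outcome of $a_h$. Put $v_h=\mathbb E_\theta\sigma_h-\mathbb E_c\sigma_h$. Then $v_h\ge2d_{a_h}(\theta,c)$ and $\mathbb E_c\sigma_h^2\le v_h$. Define
$$V=\sum_{h\in A}v_h\ge\lambda^{17}\Lambda/2,\qquad Y=\frac1V\sum_{h\in A}(\sigma_h-\mathbb E_c\sigma_h).$$
Since $\mathbb E_\theta Y=1$, we have $\mathbb E_\theta Y^{2\Lambda}\ge1$.

Let $c'$ be any near route and put $d_h=d_{a_h}(c,c')$. By the triangle inequality and (C1), $\sum_hd_h\le9\lambda^{15}\Lambda$. Writing $\sqrt{p_{c'}}=\sqrt{p_c}+(\sqrt{p_{c'}}-\sqrt{p_c})$ gives
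$$|\mathbb E_{c'}\sigma_h-\mathbb E_c\sigma_h|\le2\sqrt{2v_hd_h}+2d_h,\qquad\mathbb E_{c'}\sigma_h^2\le2v_h+4d_h .$$
So $|\mathbb E_{c'}Y|=O(1/\lambda)$ and $\operatorname{Var}_{c'}(VY)\le3V$.

By Bernstein's inequality [19], a sum of independent centered variables bounded by 2, with total variance $v$, has $L^p$ norm $O(\sqrt{pv}+p)$. Taking $p=2\Lambda$ gives $\mathbb E_{c'}Y^{2\Lambda}\le e^{-4\Lambda}$.

Also $|Y|\le H$ always, and every route of $Q$ contributes a nonpositive term below. Therefore
$$\sum_{\theta'}\nu_{\theta'}\Pi_\theta(\theta')\,\mathbb E_{\theta'}Y^{2\Lambda}\le e^{\lambda^{11}-4\Lambda}+\zeta H^{2\Lambda}-\tfrac12e^{-\Lambda}\le-\tfrac14e^{-\Lambda}.$$
On the other hand, $Y^{2\Lambda}$ is a sum of at most $H^{2\Lambda}$ terms. Each is bounded by 1 and involves at most $2\Lambda$ slots of $A$. By (3), the left side has absolute value at most $H^{2\Lambda}e^{\lambda^{11}}\xi<e^{-\Lambda}/4$, a contradiction. ■

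**Proposition 1.** If (C1) and (C2) hold, then $\Delta(a)\le\exp(-\Lambda/\lambda^\gamma)$.

*Proof:* Delete the routes of $Q$ with weight below $e^{-\Lambda}$. This changes every value of $\Delta$ by at most $2^\lambda e^{-\Lambda}$, so afterward $\mathbb E\xi\le e^{-\Lambda/2}$.

Match each remaining route of $Q$ to a route of $P$ by Lemma 5, and match each route of $P$ to itself. Suppose $R_*(\theta,\theta')<\lambda^{15}\Lambda$, and let $c,c'$ be the matches. Then $R_*(c,c')\le9\lambda^{15}\Lambda$, so (C1) gives $R_a(c,c')\le\lambda^{17}\Lambda$. Hence $R_a(\theta,\theta')\le9\lambda^{17}\Lambda$, which proves (4). Apply Lemma 4 and restore the deleted routes. ■

From now on, let $\Lambda_0=\lambda^{\gamma+2}$.

**Proposition 2.** For any two models, any context kernel and any policy,
$$\sum_{\tau:\ \Delta(a)\le e^{-\Lambda_0}}|\nu(\tau)|\le e^{-\lambda^2}.$$

*Proof:* Apply the adaptive case of Lemma 4 with $\Lambda=\Lambda_0$. ■

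**Remark 1.** Proposition 1 certifies agreement on a path that was never played, and its only geometric condition involves pairs of routes of $P$. Proposition 2 passes from fixed paths to policies that react to the CSI, without a factor exponential in $H$.

## V. The Problem with Unknown Mobility

### A. The Agnostic Algorithm

Alg. 1 maintains a list $\mathcal L$ of blind policies. An *exploration rule* turns this list into a randomized policy that ignores the CSI. It may use up to $H$ auxiliary sessions per exploration session. We specify the rule separately for each theorem.

---
**Algorithm 1: Learning Hidden Routes by Adding Probes**

**Require:** An exploration rule, a tolerance $t\le e^{-\lambda^2}$, and a round limit $J\le e^{O(\lambda)}$.

1. Estimate the context kernel by $\hat T$, as in the proof of Lemma 6.
2. Let $\mathcal F$ be the set of models whose probabilities are multiples of $1/\lceil t^{-3}\rceil$. Put $\Gamma=|\mathcal F|/t$. Start $\mathcal L$ with any blind policy.
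3. Repeat steps 4–7 for at most $J$ rounds.
4. Run $\lceil12t^{-2}\ln\Gamma\rceil$ independent exploration sessions.
5. Let $\mathcal V\subseteq\mathcal F$ contain the models whose likelihood for this round's CSI, given the paths, is within a factor $\Gamma$ of the largest.
6. Look for $Q,Q'\in\mathcal V$ and a blind policy $\varphi$ whose path has $\Delta_{Q,Q'}(a)>e^{-\Lambda_0}$ with probability at least $\varepsilon/4$ under $\hat T$.
7. If they exist, append $\varphi$ to $\mathcal L$. Otherwise return $\hat T$ and any model in $\mathcal V$.
---

**Lemma 6.** Alg. 1 uses at most $t^{-3}$ sessions. There is a fixed model $P_0\in\mathcal F$ such that the following hold with probability at least $1-\varepsilon$.

a) Any returned pair has the accuracy required in Definition 1.

b) Whenever a policy $\varphi$ is appended, the exploration path of that round has $\mathbb E[\Delta_{P_0,Q}+\Delta_{P_0,Q'}]\le2t$. Moreover, under the true kernel, the path of $\varphi$ has $\Delta_{Q,Q'}>e^{-\Lambda_0}$ with probability at least $\varepsilon/5$.

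*Proof:* *Contexts.* We use the standard method of [17], treating $y_1$ as a transition from a dummy triple. Call $(h,y,i)$ known after a fixed polynomial number of visits, and estimate its transition from those visits. Choose that number so that, with probability at least $1-\varepsilon/4$, every estimate has $\ell_1$ error at most $\varepsilon/(100(H+1))$. Define $\hat T$ arbitrarily on unknown triples.

While some blind policy reaches an unknown triple with $\hat T$-probability above $\varepsilon/50$, run it. Its true probability of doing so is at least $\varepsilon/100$. The process therefore ends within a fixed budget of $e^{O(\lambda)}$ sessions, except with probability $\varepsilon/4$. Afterward, the path distributions under $T$ and $\hat T$ are within $\varepsilon/10$ in $\ell_1$ for every blind policy. By mixing, the same holds for the session distributions of every policy and model.

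*Rounding.* Let $P_0$ be a rounding of $P$ to $\mathcal F$. This changes the distribution of a session by at most $Zt^3$. Since $\ln|\mathcal F|=O(Z\ln(1/t))$, the algorithm uses $e^{O(\lambda)}t^{-2}\ln(1/t)\le t^{-3}$ sessions. The first of these two bounds shows that its runs under $P$ and $P_0$ can be coupled to agree except with probability $\varepsilon/4$. We analyze the run under $P_0$.

*Likelihoods.* By Markov's inequality for likelihood ratios, $P_0\notin\mathcal V$ has probability at most $|\mathcal F|/\Gamma=t$ in each round.

Suppose $\mathbb E\Delta_{P_0,Q}>t$. Then one exploration session has Hellinger affinity at most $e^{-t^2/8}$ between $P_0$ and $Q$. Markov's inequality for the square root of the likelihood ratio gives $\Pr(Q\in\mathcal V)\le\Gamma^{1/2}\Gamma^{-3/2}$. The total failure probability over all rounds is at most $2tJ\le\varepsilon/4$. Together with the accuracy of $\hat T$, this proves b).

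*Stopping.* Suppose $Q$ is returned, and fix a policy. Under $\hat T$ and either $P_0$ or $Q$, this policy is a mixture of blind policies. Since $P_0\in\mathcal V$, the paths with $\Delta_{P_0,Q}>e^{-\Lambda_0}$ have probability below $\varepsilon/4$ under each model. By Proposition 2, the two session distributions are within $\varepsilon/2+e^{-\lambda^2}$. Adding $\varepsilon/10+Zt^3$ proves a). ■

### B. Sample Complexity for Uncontrolled Contexts

**Theorem 1.** If the contexts are uncontrolled, the system can be $\varepsilon$-learned from
$$\exp\big((\log(CNKXH/\varepsilon))^{O(1)}\big)$$
sessions. The implied constant is absolute.

*Proof:* Put $\Lambda=\lambda^{\gamma+1}\Lambda_0$, $t=e^{-\lambda^3\Lambda}$ and $J=\lceil10C^2\lambda/\varepsilon\rceil+1$.

The exploration rule draws policies $\varphi_1,\dots,\varphi_L\in\mathcal L$, colors $\kappa_h$, and a set $S$ of at most $2\Lambda$ slots, all uniformly and independently. It allocates a uniformly random channel when $h\in S$, and $\varphi_{\kappa_h}(y_1,\dots,y_h)$ otherwise.

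By Lemma 6, it suffices to show that the algorithm stops within $J$ rounds. The distribution of the context sequence $y$ is the same under all policies, and given $y$, each blind policy determines a path. For routes $c,c'$ of $P_0$, let $R^y_{\mathcal L}(c,c')$ be their largest distance on a path of a listed policy. Consider the potential
$$\sum_{c,c'}\mathbb E_y\log_2\big(1+R^y_{\mathcal L}(c,c')\big)\in[0,C^2\lambda].$$

Suppose $\varphi$ is appended. By Lemma 6 b) and Markov's inequality, the following two statements hold together with probability at least $\varepsilon/10$ over $y$.

- The path $a$ of $\varphi$ has $\Delta_{Q,Q'}(a)>e^{-\Lambda_0}$.
- The exploration path has $\mathbb E[\Delta_{P_0,Q}+\Delta_{P_0,Q'}\mid y]\le40t/\varepsilon$.

Fix such a $y$. Let $\mathcal A$ contain one maximizing path from the old list for each pair $c,c'$. Any choice of $L$ probes, a set $S$, and the channels of $a$ on $S$ is drawn with probability at least $J^{-L}((H+1)N)^{-2\Lambda}$. By the choice of $t$, condition (C2) holds for both $(P_0,Q)$ and $(P_0,Q')$.

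If (C1) also held, Proposition 1 would give $\Delta_{Q,Q'}(a)\le2e^{-\lambda\Lambda_0}$, which is false. So some pair has $1+R_a(c,c')>2(1+R_{\mathcal L}^y(c,c'))$.

Appending $\varphi$ therefore raises the potential by at least $\varepsilon/10$. This can happen at most $J-1$ times. ■

**Corollary 1.** Suppose the contexts are uncontrolled and there are $C_0$ unknown clusters, each with its own channel distributions. Let users move among them by any unknown process that is independent of the contexts, allocations and fading, with at most $r$ unobserved handovers per session. Then $\exp\big(((r+1)\log(C_0NKXH/\varepsilon))^{O(1)}\big)$ sessions suffice.

*Proof:* There are at most $C_0(C_0H)^r$ cluster sequences. Treat each as a route. ■

## VI. Controlled Contexts and Multiple Users

### A. General Reward-Mixing MDPs

A context such as the energy status may depend on earlier allocations. Probes can then no longer be interleaved slot by slot. We instead interleave blocks that share their boundary contexts, and apply Proposition 1 recursively.

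**Theorem 2.** For an arbitrary context kernel and every integer $D\ge1$, the system can be $\varepsilon$-learned from
$$\exp\big(H^{1/D}\lambda^{O(D)}\big)$$
sessions, where $\lambda=O(\log Z)$. In particular, $\exp\big(\exp(O(\sqrt{\log Z\log\log Z}))\big)=\exp(Z^{o(1)})$ sessions suffice.

*Proof:* Put
$$B=\lceil H^{1/D}\rceil,\qquad\Lambda_j=\lambda^{(\gamma+3)j}\Lambda_0,\qquad n_j=1+2B\sum_{l<j}\Lambda_l,\qquad t=e^{-\lambda^3(n_D+\Lambda_D)}.$$
The *level-$j$ intervals* cut $\{1,\dots,H\}$ into consecutive pieces of length $B^{D-j}$, the last possibly shorter. Level 0 is the whole session, level $D$ consists of single slots, and each interval has at most $B$ children.

*Step 1: signatures.* A *stretch* on an interval $I=[h,h']$ is a sequence $e=(y_h,i_h,\dots,i_{h'},y_{h'+1})$. We regard it as one experiment, whose outcome is the CSI vector on $I$. For each pair $c,c'$ of routes of $P_0$, it has the *signature*
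$$\big(I,\ y_h,\ y_{h'+1},\ c,\ c',\ \lfloor\log_2(1+Hd_e(c,c'))\rfloor\big).$$
A stretch of one slot has one more signature, namely the slot and the stretch itself. If $e$ and $e'$ share their signature for $c,c'$, then
$$d_e(c,c')\le2d_{e'}(c,c')+1/H.\tag{5}$$

There are at most $G=H^2K^2C^2(\lambda+1)+HK^2N$ signatures. Put $J=G+1$ and $p_0=\varepsilon/(20G)$. Call a signature $\omega$ *served* if some listed policy produces it with probability at least $p_0$. Fix such a policy, and let $\mu_\omega$ be the distribution of its stretch conditional on $\omega$. Signatures are used only in the analysis.

*Step 2: exploration.* Choose uniformly a partition of the session into at most $n_D$ intervals. For each interval $[h,h']$, choose a uniform $\psi\in\mathcal L$ and run it in an auxiliary session. On that interval of the exploration session, follow $\psi$ as if the contexts before slot $h$ had been those of the auxiliary session.

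Consider the event that the auxiliary and current contexts agree at slot $h$. By the Markov property, any stretch starting at the current context is produced with at least the probability that it has under $\psi$.

A *chain* is a sequence of at most $n_D$ served signatures whose intervals partition the session and whose boundary contexts match. For each chain $\omega_1,\dots,\omega_r$, the distribution of the exploration path is pointwise at least
$$p_0\big(p_0/(HJ)\big)^{n_D}\ \mu_{\omega_1}\otimes\dots\otimes\mu_{\omega_r}.$$
The first factor $p_0$ accounts for the initial context.

Suppose the algorithm appends $\varphi$, with witnesses $Q,Q'$. Draw one *representative* stretch from each $\mu_\omega$, independently. There are at most $(G+1)^{n_D}$ chains. By Lemma 6 b), the sum of $\Delta_{P_0,Q}+\Delta_{P_0,Q'}$ over all chains of representatives has expectation at most
$$e^{O(\lambda n_D)}t\le e^{-3\lambda^2\Lambda_D}.$$
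Fix representatives for which the sum obeys this bound.

*Step 3: recursion.* Let $a$ be a path all of whose signatures are served. A *level-$j$ hybrid* of $a$ is built on a partition into at most $n_j$ intervals. On at most $2\Lambda_j$ of them, all of level $j$, it keeps the stretch of $a$. On each other interval it uses the representative of one of the signatures that $a$ has there.

We claim that every level-$j$ hybrid has $\Delta_{P_0,Q}\le e^{-3\lambda^2\Lambda_j}$, and likewise for $Q'$. For $j=D$ the kept stretches are single slots, which are their own representatives. The claim then follows from Step 2.

Assume the claim for $j+1$, and take a level-$j$ hybrid as the target. Split its kept intervals into their children. Regard each interval of the resulting partition as one slot. There are at most $\min\{H,n_{j+1}\}$ of them.

For each pair $c,c'$, form a probe by replacing every child with the representative of its signature for that pair. Leave the other intervals unchanged. Summing (5) gives (C1). With $\Lambda=\Lambda_{j+1}$, every test path is a level-$(j+1)$ hybrid, so (C2) holds. Proposition 1 bounds the discrepancy of the target by $\exp(-\Lambda_{j+1}/\lambda^\gamma)\le e^{-3\lambda^2\Lambda_j}$. This proves the claim.

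*Step 4: progress.* The path $a$ is a level-0 hybrid of itself, so $\Delta_{Q,Q'}(a)\le e^{-\Lambda_0}$. By Lemma 6 b), the path of $\varphi$ must therefore have an unserved signature with probability at least $\varepsilon/5>Gp_0$. Appending $\varphi$ thus serves a new signature, which can happen at most $G$ times.

The algorithm stops within $J$ rounds, having used at most $t^{-3}=\exp(H^{1/D}\lambda^{O(D)})$ sessions. For the last statement, take $D=\lceil\sqrt{\lambda/\log\lambda}\rceil$. ■

### B. Multiple Users

**Corollary 2.** Let $(\hat P,\hat T)$ be accurate in the sense of Definition 1. Suppose $M$ users follow independent copies of the system, coupled only through their allocations. Under any centralized or distributed access protocol, the joint distribution of their sessions is predicted within $M\varepsilon$ in $\ell_1$.

*Proof:* Replace the true system by the learned one for one user at a time. Once all randomness of the other users is fixed, the protocol is a policy for that user. Each replacement therefore costs at most $\varepsilon$. ■

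**Remark 2.** Rewards under the contention, collision and multiple-reception models of [1] are functions of the joint session. One learned model thus evaluates all three, under any priority order.

## VII. A Lower Bound

The following argument adapts the standard parity construction for mixtures of subcubes (see [8]). A similar hidden sequence of actions is used in [3].

**Theorem 3.** Let $N,C\ge2$, $k=\lfloor\log_2C\rfloor$, $H=k+1$, $K=1$ and $X=2$. Let the QoE be $x_H$. Suppose an algorithm uses at most $n$ sessions and, on every instance, returns a $0.1$-optimal policy with probability at least $0.9$. Then $n\ge0.3N^k-1$.

*Proof:* Fix a secret $s\in\{1,\dots,N\}^k$, and let the route be a uniform $\sigma\in\{0,1\}^k$. In slot $h\le k$, channel $s_h$ shows $\sigma_h$ and every other channel shows a fair bit. In the last slot, channel $i$ shows $i+\sigma_1+\dots+\sigma_k$ modulo 2. A policy that knows $s$ has value 1.

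On any path whose first $k$ channels are not exactly $s$, the CSI is uniform. Run the algorithm, and then run its output for one more session. Every transcript in which $s$ is never played has the same probability as in the system where all observations are fair bits.

In that system the final QoE has mean $1/2$, and some $s$ is played with probability at most $(n+1)N^{-k}$. For this $s$ we obtain $0.81\le1/2+(n+1)N^{-k}$. ■

## VIII. Conclusion and Future Work

A base station can learn to serve moving, unlabeled users almost as well as if it knew their routes' frequencies and radio maps. With uncontrolled contexts, a quasi-polynomial number of sessions is sufficient and, in the worst case, necessary. For general reward-mixing MDPs, $\exp(Z^{o(1)})$ sessions suffice.

Three questions remain open. The power of $\log Z$ in Theorem 1 is a large constant, whereas Theorem 3 forces only the power 2. We do not know whether Theorem 2 can be made quasi-polynomial. Finally, Alg. 1 searches over models and policies, and it is open whether the session distributions can be learned in comparable running time.
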